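# Softplus Bounds Revisited: The Optimal Gap with N Holonomic Terms of Bounded Degree Is exp(−Θ(N²))

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational logistic regression and Gaussian process classification require the Gaussian expectation of the softplus function. Komodromos, Evangelou and Filippi (2024) bound it by a series in the normal distribution function $\Phi$, whose worst-case gap after $N$ terms is of order $1/N$. We determine how far such sums of special functions can be improved. First, we construct an explicit $N$-term upper bound with gap at most $\exp(-cN^2)$, uniformly in the mean and variance. Its gradient needs only $\Phi$, at real and complex arguments, and its value also needs Owen's $T$ function at complex arguments. Second, we prove a matching lower bound for holonomic terms, meaning solutions of linear differential equations in the mean with polynomial coefficients. If the orders and degrees of these equations are bounded, no sum of $N$ terms has uniform error below $\exp(-CN^2)$, however its parameters depend on the variance. With the new bound, $O(\sqrt{\log(n/\alpha)})$ special-function evaluations per observation give an objective within $\alpha$ of the exact Evidence Lower Bound on every dataset of size $n$.

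## 1 Introduction

In logistic regression, binary responses $y_1,\dots,y_n$ are related to covariates $x_i\in\mathbb R^p$ through
$$y_i\sim\text{Bernoulli}\big(s(f(x_i))\big),\qquad s(x)=\frac1{1+e^{-x}},$$
where $f$ is a linear function with a Gaussian prior or a Gaussian process (GP). Variational inference fits a Gaussian approximation to the posterior by maximizing the Evidence Lower Bound (ELBO). The only intractable part of this objective is
$$F(\vartheta,\tau)=\mathbb E\log(1+e^X),\qquad X\sim N(\vartheta,\tau^2),\tag{1}$$
which appears once per observation. Replacing $F$ by an upper bound preserves a lower bound on the evidence. The replacement should be accurate for every $\tau$, since $\tau$ shrinks as data accumulate and grows with the scale of the prior.

The classical choice is the quadratic bound of Jaakkola & Jordan (2000). Piecewise quadratic refinements were given by Marlin et al. (2011) and Anceschi et al. (2024). Komodromos et al. (2024) instead expand $\log(1+e^{-|x|})$ in powers of $e^{-|x|}$ and integrate the first $2l-1$ terms exactly. Their bound $\eta_l$ uses $4l-1$ values of $\Phi$ and converges to $F$, but slowly: its worst-case gap lies between $1/(4l)$ and $1/(2l)$ (Appendix A.1). Holmes et al. (2026) build on this approach for logit-normal moments. Standard acceleration of alternating series (Cohen et al., 2000) would give a geometric rate.

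More is known about the derivative $\partial_\vartheta F=\mathbb E\,s(X)$, called the logistic-normal integral. The normal scale mixtures of Monahan & Stefanski (1992) approximate it uniformly in $(\vartheta,\tau)$. They were brought to variational inference by Nolan & Wand (2017), and certified minimax versions are given by Li (2026). Such mixtures converge at best geometrically (Proposition 2.5).

The logistic-normal integral is also a Mordell integral (Mordell, 1933). It therefore has theta-type expansions (Pirjol, 2013; 2026) and an expansion in error functions (Zwegers, 2002, Chapter 1). These are the closest predecessors of our construction, and for *fixed* $\tau$ their terms already decay like $e^{-ck^2}$. However, the constant $c$ degenerates as $\tau\to0$ or $\tau\to\infty$, and these expansions concern $\partial_\vartheta F$ rather than a one-sided bound on $F$.

**Contributions:** We give an upper bound on $F$ whose gap after $N$ terms is at most $\exp(-cN^2)$ for all $(\vartheta,\tau)$, using special functions at complex arguments (Theorem 2.1). We then show that the exponent $N^2$ is optimal among all sums of $N$ holonomic terms of bounded degree (Theorem 2.3). This class contains $\eta_l$, all its reweightings, fixed piecewise quadratic bounds, normal scale mixtures and our own bound. To our knowledge, both the uniform rate and the lower bound are new.

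Several ingredients are classical. Splitting a theta integral in two is the method of Ewald (1921). Switching between two theta series also underlies the samplers of Devroye (1981) and Polson et al. (2013). Our gradient calculation is of the type used by Bassetti & Erskine (1980) for the field of a Gaussian charge. The lower bound starts from the usual dimension count for holonomic functions (Bernstein, 1972; Zeilberger, 1990).

## 2 Proposal

In this section we state the new bound, show that its rate is optimal, and apply it to classification. Proofs are given in Appendix A. Throughout, $\phi_u$ is the density of $N(0,u)$, and
$$\Psi(\vartheta,\tau)=\mathbb E\max(X,0)=\tau^2\phi_{\tau^2}(\vartheta)+\vartheta\,\Phi(\vartheta/\tau).$$

### 2.1 A Two-Series Bound

The logistic distribution is a scale mixture of normals (Andrews & Mallows, 1974; Stefanski, 1991). Precisely, $s'(x)=\int_0^\infty\phi_u(x)G'(u)\,du$, where
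$$G(u)=1+2\sum_{k\ge1}(-1)^ke^{-k^2u/2}=2\sqrt{\frac{2\pi}u}\sum_{j\ge1}e^{-\omega_j^2/(2u)},\qquad\omega_j=(2j-1)\pi.\tag{2}$$
The two series agree by Poisson summation. The corresponding representation of (1), verified in Appendix A.1, is
$$F(\vartheta,\tau)=\Psi(\vartheta,\tau)+\frac12\int_0^\infty\phi_{u+\tau^2}(\vartheta)\,\big(1-G(u)\big)\,du.\tag{3}$$

Every minorant of $G$ therefore gives an upper bound on $F$. The bound $\eta_l$ comes from truncating the first series in (2), which converges poorly near $u=0$. The second series converges fastest there, and its partial sums are also minorants. We use it for $u$ below a threshold $v$ that does not depend on $\tau$.

For integers $l\ge1$ and $m\ge0$, set
$$A=\pi l(2m+1),\qquad v=\frac{\pi(2m+1)}{2l},\qquad\rho=\sqrt{\tau^2+v},$$
$$U_k(\vartheta)=e^{k\vartheta+k^2\tau^2/2}\,\Phi\Big(-\frac\vartheta\rho-k\rho\Big),\qquad h_j=\frac{\vartheta+\mathrm i\omega_j}\tau,\qquad b_j=\frac1\tau\Big(\frac{\omega_j\rho}{\sqrt v}-\mathrm i\,\frac{\vartheta\sqrt v}\rho\Big).$$
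For complex $h,b$ with $\operatorname{Re}b>|\operatorname{Im}h|$, let
$$T^c(h,b)=\frac1{2\pi}\int_b^{b+\infty}\frac{h\,e^{-(h^2+y^2)/2}}{h^2+y^2}\,dy.$$
For positive $h$ and $b$ this equals $T(h,\infty)-T(h,b/h)$, where $T$ is the function of Owen (1956).

**Theorem 2.1.** *For $l\ge1$, $m\ge0$, $\vartheta\in\mathbb R$ and $\tau>0$, define*
$$\eta_{l,m}(\vartheta,\tau)=\Psi(\vartheta,\rho)+\sum_{k=1}^{2l-1}\frac{(-1)^{k-1}}k\big[U_k(\vartheta)+U_k(-\vartheta)\big]-4\pi\sum_{j=1}^m\operatorname{Im}T^c(h_j,b_j).\tag{4}$$
*Then*
$$0\le\eta_{l,m}-F\le\varepsilon_{l,m}:=\Big(1.01+\sqrt{\frac v{2\pi}}\Big)\frac{e^{-A}}A\le e^{-\pi l(2m+1)}.\tag{5}$$
*With $W_j=e^{-h_j^2/2}\,\Phi(-b_j)$, the derivative is*
$$\partial_\vartheta\eta_{l,m}=\Phi\Big(\frac\vartheta\rho\Big)+\sum_{k=1}^{2l-1}(-1)^{k-1}\big[U_k(\vartheta)-U_k(-\vartheta)\big]+\frac{2\sqrt{2\pi}}\tau\sum_{j=1}^m\operatorname{Im}W_j.\tag{6}$$
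*Moreover, $|\partial_\vartheta^r(\eta_{l,m}-F)|\le v^{-r/2}\varepsilon_{l,m}$ for $r=1,2$.*

Replacing $\rho$ by $\tau$ in (4) and deleting the last sum recovers $\eta_l$. The cost of (4) is additive in $l$ and $m$, while the exponent in (5) is their product. Taking $m$ proportional to $l$ gives the quadratic exponent.

The bound is also accurate in relative terms, and it retains the convexity of the softplus function.

**Lemma 2.2.** *Suppose $m\ge2l$, and let $\delta=3e^{-A+v/2}$. Then $F\le\eta_{l,m}\le(1+\delta)F$ for all $(\vartheta,\tau)$. Furthermore, $\eta_{l,m}(\vartheta,\tau)=\mathbb E\,g(X)$ for a convex function $g$ that depends only on $l$ and $m$.*

### 2.2 A Matching Lower Bound

To ask whether other special functions could do better, we need a measure of how complicated a term is. We say that a locally integrable function $R:\mathbb R\to\mathbb C$ has **degree at most $d$** if there is a nonzero operator
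$$P=\sum_{i+j\le d}c_{ij}\,\vartheta^i\partial_\vartheta^j,\qquad c_{ij}\in\mathbb C,$$
with $PR=0$ on $(-\infty,0)$ in the sense of distributions. No condition is needed on the positive half-line.

The basic example is
$$R(\vartheta)=e^{Q(\vartheta)}\,\Phi(a\vartheta+b),\tag{7}$$
where $a,b\in\mathbb C$ and $Q$ is a complex polynomial of degree at most two. This function is annihilated by $(\partial_\vartheta-Q'+a(a\vartheta+b))(\partial_\vartheta-Q')$, so it has degree at most 2. Its antiderivatives have degree at most 3. Smooth Airy, Bessel and Gauss hypergeometric functions of an affine argument also have bounded degree, as does a quadratic restricted to an interval.

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Fix $\tau\ge0$ and integers $d,N\ge1$. Let $R$ be a sum of $N$ functions, each of degree at most $d$. Then, for $r=0$ and for $r=1$,*
$$\sup_{\vartheta\in\mathbb R}\big|\partial_\vartheta^rF(\vartheta,\tau)-R(\vartheta)\big|\ge\exp\big(-C(1+\tau^2)d^2N^2\big).$$

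The coefficients and parameters of $R$ are unrestricted and may be chosen afresh for each $\tau$. The function $R$ need not be an upper bound. Together, the two theorems determine the optimal rate.

**Corollary 2.4.** *Fix $d\ge3$. Let $\mathcal E_N$ be the infimum of $\sup_{\vartheta\in\mathbb R,\tau>0}|R-F|$ over all $R(\vartheta,\tau)$ that, for each $\tau$, are sums of at most $N$ terms of degree at most $d$. For $N\ge7$,*
$$\exp(-Cd^2N^2)\le\mathcal E_N\le\exp\Big(-\frac\pi{16}(N-6)^2\Big).$$
*The same estimates hold if $R\ge F$ is required. They also hold, with $d=2$, for approximating the logistic-normal integral $\partial_\vartheta F$ by $N$ terms of the form (7).*

For comparison, a routine moment argument shows that normal scale mixtures cannot reach this rate.

**Proposition 2.5.** *There is an absolute constant $C'$ such that, for all $N\ge1$, real weights $w_j$ and variances $u_j>0$,*
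$$\sup_{\vartheta\in\mathbb R,\,\tau>0}\Big|\partial_\vartheta F(\vartheta,\tau)-\sum_{j=1}^Nw_j\,\Phi\Big(\frac\vartheta{\sqrt{u_j+\tau^2}}\Big)\Big|\ge e^{-C'N}.$$

### 2.3 Applications to Classification

#### 2.3.1 Variational Logistic Regression

Let $f(x)=x^\top\beta$, with a nondegenerate Gaussian prior $p(\beta)$ and nonzero covariates. For $q=N_p(\mu,\Sigma)$, put $\vartheta_i=x_i^\top\mu$ and $\tau_i^2=x_i^\top\Sigma x_i$, and define
$$\mathcal F(q)=\sum_{i=1}^n\big(y_i\vartheta_i-\eta_{l,m}(\vartheta_i,\tau_i)\big)-D_{\rm KL}(q\,\|\,p).$$

**Corollary 2.6.** *Let $0<\alpha<1$, $l=\lceil\sqrt{\log(n/\alpha)/(8\pi)}\,\rceil$ and $m=4l$. For every such dataset $\mathcal D$ of size $n$ and every Gaussian $q$,*
$$\mathrm{ELBO}(q)-\alpha\le\mathcal F(q)\le\mathrm{ELBO}(q).$$
*Over either the full or the mean-field Gaussian family, $\mathcal F$ has a unique maximizer $\hat q$, and*
$$D_{\rm KL}\big(\hat q\,\|\,\pi(\cdot|\mathcal D)\big)\le\inf_qD_{\rm KL}\big(q\,\|\,\pi(\cdot|\mathcal D)\big)+\alpha,$$
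*where the infimum is over the same family.*

#### 2.3.2 Gaussian Process Classification

The sparse GP objective of Hensman et al. (2015), with the logistic link, also contains one copy of $F$ per observation. With $l$ and $m$ as in Corollary 2.6, substituting (4) lowers this objective by at most $\alpha$. Because (5) is uniform, this holds simultaneously for all variational parameters, inducing locations and kernel hyperparameters.

### 2.4 Computational Complexity

Following Komodromos et al. (2024), we treat a special-function evaluation as one operation. Each of (4) and (6) needs $4l-1$ real evaluations, $m$ complex evaluations and $O(l+m)$ elementary operations. With $m=4l$, a total of $8l-1$ evaluations gives a gap below $e^{-8\pi l^2}$. Table 1 shows that the gain is already large for small $l$.

**Table 1.** *Worst-case gap over all $(\vartheta,\tau)$.* The entries for $\eta_l$ are exact up to rounding. The others evaluate the bound (5).

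| Bound | Real evaluations | Complex evaluations | Gap |
|---|---|---|---|
| $\eta_2$ | 7 | 0 | $1.4\times10^{-1}$ |
| $\eta_{12}$, as used by Komodromos et al. | 47 | 0 | $2.1\times10^{-2}$ |
| $\eta_{12,0}$ | 47 | 0 | $\le1.3\times10^{-18}$ |
| $\eta_{1,1}$ | 3 | 1 | $\le1.7\times10^{-5}$ |
| $\eta_{1,4}$ | 3 | 4 | $\le4.7\times10^{-14}$ |
| $\eta_{2,8}$ | 7 | 8 | $\le9.5\times10^{-49}$ |

### 2.5 Implementation Details

The gradient of $\mathcal F$ does not involve Owen's function. Since $\eta_{l,m}$ is the Gaussian expectation of a fixed function, the heat equation gives $\partial_\tau\eta_{l,m}=\tau\,\partial_\vartheta^2\eta_{l,m}$. The second derivative reuses the values of $\Phi$ in (6), because
$$\partial_\vartheta U_k=kU_k-e^{-k^2v/2}\phi_{\rho^2}(\vartheta),\qquad\partial_\vartheta W_j=-\frac{h_j}\tau W_j+\frac{\mathrm i\sqrt v}\tau e^{-\omega_j^2/(2v)}\phi_{\rho^2}(\vartheta).$$
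Overflow in $W_j$ is avoided by using the scaled complementary error function:
$$W_j=\tfrac12\exp\Big(-\frac{\omega_j^2}{2v}-\frac{\vartheta^2}{2\rho^2}\Big)\operatorname{erfcx}\big(b_j/\sqrt2\big).$$
If no routine for $T^c$ is available, the final evidence bound can be reported with $m=0$ and a larger $l$. That choice uses only real values of $\Phi$ and has gap at most $e^{-\pi l}$ per observation.

## 3 Discussion

Among sums of holonomic terms of degree at most a fixed $d\ge3$, a uniform gap $\varepsilon$ takes $\Theta(\sqrt{\log(1/\varepsilon)})$ terms. The series of Komodromos et al. (2024) takes $\Theta(1/\varepsilon)$. The optimal order is reached by keeping their series for large mixing variances and using its Poisson dual for small ones.

The results have three limitations. First, the constants in the two exponents of Corollary 2.4 do not match. Second, the lower bound does not cover formulas with non-holonomic terms, such as quadrature applied to the softplus function itself, quotients of theta series, or the optimized Jaakkola–Jordan bound. Third, our guarantees count evaluations in exact arithmetic. Complex evaluations cost more than real ones, and we report no timing or floating-point experiments.

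It remains open whether the *value* of $F$ can be approximated at the rate $\exp(-cN^2)$ by terms of the form (7) alone, as its derivative can.

## A Proofs

### A.1 Proof of Theorem 2.1

*The representation.* We use the standard Laplace transform
$$\int_0^\infty e^{-k^2u/2}\phi_u(x)\,du=\frac{e^{-k|x|}}k.\tag{8}$$
The partial sums of $\sum_{k\ge1}(-1)^{k-1}e^{-k^2u/2}$ lie in $[0,e^{-u/2}]$. Dominated convergence therefore gives
$$\log(1+e^{-|x|})=\frac12\int_0^\infty\phi_u(x)\big(1-G(u)\big)\,du.$$
Add $\max(x,0)$ and take expectations, using $\mathbb E\,\phi_u(X)=\phi_{u+\tau^2}(\vartheta)$. This proves (3).

Define
$$\tilde G(u)=\begin{cases}2\sqrt{2\pi/u}\,\sum_{j=1}^me^{-\omega_j^2/(2u)},&u<v,\\[2pt]1+2\sum_{k=1}^{2l-1}(-1)^ke^{-k^2u/2},&u\ge v,\end{cases}$$
and let $\Delta=G-\tilde G$. By (2) and the alternating series estimate,
$$\Delta(u)=2\sqrt{\frac{2\pi}u}\sum_{j>m}e^{-\omega_j^2/(2u)}\quad(u<v),\qquad0\le\Delta(u)\le2e^{-2l^2u}\quad(u\ge v).\tag{9}$$

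*The closed form.* We show that replacing $G$ by $\tilde G$ in (3) gives (4). Since $\partial\Psi/\partial(\tau^2)=\frac12\phi_{\tau^2}(\vartheta)$,
$$\Psi(\vartheta,\tau)+\frac12\int_0^v\phi_{u+\tau^2}(\vartheta)\,du=\Psi(\vartheta,\rho).$$
Next, let $Y\sim N(\vartheta,\rho^2)$. Shifting $u$ by $v$, applying (8) and completing the square gives
$$\int_v^\infty e^{-k^2u/2}\phi_{u+\tau^2}(\vartheta)\,du=\frac{e^{-k^2v/2}}k\,\mathbb E\,e^{-k|Y|}=\frac{U_k(\vartheta)+U_k(-\vartheta)}k.$$
What remains is $-\sum_{j\le m}J_j$, where
$$J_j=\int_0^v\exp\Big(-\frac{\omega_j^2}{2u}-\frac{\vartheta^2}{2(u+\tau^2)}\Big)\frac{du}{\sqrt{u(u+\tau^2)}}.$$

Substitute $t=\sqrt{u/(u+\tau^2)}$, which runs from $0$ to $t_0=\sqrt v/\rho<1$. Put $y(t)=(\omega_j/t-\mathrm i\vartheta t)/\tau$, so that $y(t_0)=b_j$. Direct calculation gives
$$h_j^2+y^2=\frac{(1-t^2)(\vartheta^2+\omega_j^2/t^2)}{\tau^2}=\frac{\omega_j^2}u+\frac{\vartheta^2}{u+\tau^2},$$
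which is real, and
$$\frac{du}{\sqrt{u(u+\tau^2)}}=\frac{2\,dt}{1-t^2},\qquad\operatorname{Im}\frac{h_j\,y'(t)}{h_j^2+y^2}=-\frac1{1-t^2}.$$
The path $y(t)$ runs from $+\infty$ to $b_j$ with bounded imaginary part. It stays in the half-plane $\operatorname{Re}y>\omega_j/\tau$, which contains neither pole $\pm\mathrm ih_j$. By Cauchy's theorem,
$$J_j=\int_0^{t_0}e^{-(h_j^2+y^2)/2}\frac{2\,dt}{1-t^2}=2\operatorname{Im}\int_{b_j}^{b_j+\infty}\frac{h_je^{-(h_j^2+y^2)/2}}{h_j^2+y^2}\,dy=4\pi\operatorname{Im}T^c(h_j,b_j).$$
This yields (4), and hence
$$\eta_{l,m}(\vartheta,\tau)-F(\vartheta,\tau)=\frac12\int_0^\infty\phi_{u+\tau^2}(\vartheta)\,\Delta(u)\,du\ge0.\tag{10}$$

*The derivative.* Differentiate the $t$-integral for $J_j$ and use $\operatorname{Im}y'(t)=-\vartheta/\tau$:
$$\partial_\vartheta J_j=-\frac{2\vartheta}{\tau^2}\int_0^{t_0}e^{-(h_j^2+y^2)/2}\,dt=-\frac2\tau\operatorname{Im}\int_{b_j}^{b_j+\infty}e^{-(h_j^2+y^2)/2}\,dy=-\frac{2\sqrt{2\pi}}\tau\operatorname{Im}W_j.$$
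Also $\partial_\vartheta\Psi(\vartheta,\rho)=\Phi(\vartheta/\rho)$. In the derivative of $U_k(\vartheta)+U_k(-\vartheta)$, the two density terms cancel. This proves (6).

*The error.* For $r\in\{0,1,2\}$ we have $|\phi^{(r)}_{u+\tau^2}|\le(2\pi)^{-1/2}u^{-(r+1)/2}$. By (9) and (10),
$$|\partial_\vartheta^r(\eta_{l,m}-F)|\le\frac1{\sqrt{2\pi}}\int_v^\infty u^{-(r+1)/2}e^{-2l^2u}\,du+\sum_{j>m}\int_0^vu^{-1-r/2}e^{-\omega_j^2/(2u)}\,du.$$
Since $2l^2v=A$, the first term is at most $v^{-r/2}\sqrt{v/(2\pi)}\,e^{-A}/A$.

For the second, put $A_j=\omega_j^2/(2v)$ and substitute $z=\omega_j^2/(2u)$. The $j$-th integral becomes
$$v^{-r/2}\int_{A_j}^\infty\Big(\frac z{A_j}\Big)^{r/2}\frac{e^{-z}}z\,dz\le v^{-r/2}\,\frac{e^{-A_j}}{A_j}.$$
For $i\ge0$ we have $A_{m+1+i}=\pi l(2m+1+2i)^2/(2m+1)\ge A+4\pi i$. Therefore
$$\sum_{j>m}e^{-A_j}\le\frac{e^{-A}}{1-e^{-4\pi}}\le1.01\,e^{-A}.\tag{11}$$
The two terms thus sum to at most $v^{-r/2}\varepsilon_{l,m}$. Finally, $A\ge\pi$ and $\sqrt{v/(2\pi)}/A\le1/(2\pi)$, so $\varepsilon_{l,m}\le e^{-A}$. ∎

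*Remark.* Taking $v=0$ in the definition of $\tilde G$ gives (10) for $\eta_l$. Its gap is therefore largest in the limit $(\vartheta,\tau)\to(0,0)$, where it equals
$$\sum_{k=1}^{2l-1}\frac{(-1)^{k-1}}k-\log2=\int_0^1\frac{y^{2l-1}}{1+y}\,dy\in\Big[\frac1{4l},\frac1{2l}\Big].$$

### A.2 Proof of Lemma 2.2

The assumption $m\ge2l$ gives $v\ge2\pi$. We first show that
$$\Delta(u)\le\delta\,\min(1,u/v)\,e^{-u/2}.\tag{12}$$
For $u\ge v$, (9) gives $\Delta(u)e^{u/2}\le2e^{-(2l^2-1/2)v}\le\delta$. For $u<v$ and $j>m$, the function $u^{-3/2}e^{-\omega_j^2/(2u)}$ is increasing, because $\omega_j^2\ge2Av>3v$. Hence (9) and (11) give
$$\frac{\Delta(u)}u\le\frac{2.02}v\sqrt{\frac{2\pi}v}\,e^{-A}\le\frac\delta v\,e^{-u/2}.$$
This proves (12).

By (8), (10) and (12), and since $y/2\le\log(1+y)$ on $[0,1]$,
$$\eta_{l,m}-F\le\frac\delta2\,\mathbb E\,e^{-|X|}\le\delta\,\mathbb E\log(1+e^{-|X|})\le\delta F.$$

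Equation (10) also shows that $\eta_{l,m}=\mathbb E\,g(X)$, with
$$g(x)=\log(1+e^x)+\frac12\int_0^\infty\phi_u(x)\Delta(u)\,du.$$
The estimates in Appendix A.1 allow two differentiations under the integral. Using $\phi_u''\ge-\phi_u/u$ and $s'(x)\ge e^{-|x|}/4$, together with (8) and (12), we obtain
$$g''(x)\ge\Big(\frac14-\frac\delta{2v}\Big)e^{-|x|}.$$
This is positive, because $\delta\le3e^{-3\pi}<1$ and $v\ge2\pi$. ∎

### A.3 Proof of Theorem 2.3

The proof has two parts. The whole sum $R$ satisfies a single differential equation of degree $O(dN)$. The left tail of $F$, however, contains too many distinct exponentials to satisfy such an equation, even approximately.

**Lemma A.1.** *A sum of $N$ functions of degree at most $d$ has degree at most $2dN$.*

*Proof.* Let $\mathcal B_D$ be the space of operators $\sum_{i+j\le D}c_{ij}\vartheta^i\partial_\vartheta^j$. It has dimension $(D+1)(D+2)/2$. Under composition the top-degree parts multiply as commutative polynomials. Thus $\mathcal B_{D-d}\mathcal B_d\subset\mathcal B_D$, and a product of nonzero operators is nonzero.

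Take $D=2dN$. Suppose that $P_\nu\in\mathcal B_d\setminus\{0\}$ annihilates the $\nu$-th summand $R_\nu$ on $(-\infty,0)$. The linear map $P\mapsto PR_\nu$ on $\mathcal B_D$ vanishes on $\mathcal B_{D-d}P_\nu$, so its rank is at most
$$\dim\mathcal B_D-\dim\mathcal B_{D-d}\le d(D+1).$$
The $N$ ranks sum to at most $D(D+1)/2<\dim\mathcal B_D$. Hence some nonzero $P\in\mathcal B_D$ annihilates every summand. ∎

Now let $D=2dN$ and $K=2D+1$. Let $\epsilon$ be the supremum in Theorem 2.3, which we may assume is finite. Let $L>2D+2$ be a number to be chosen later, and change variable to $x=\vartheta+L$.

Translation preserves $\mathcal B_D$. By Lemma A.1, $PR=0$ on $\{x<L\}$ for some
$$P=\sum_{i+j\le D}c_{ij}\,x^i\partial_x^j,\qquad\max_{i,j}|c_{ij}|=1.$$
All constants implied by $O(\cdot)$ below are absolute. In particular, they do not depend on $L$ or $\tau$.

*Step 1: expand the tail.* For every $y\ge0$, the functions $\log(1+y)$ and $y/(1+y)$ differ from their Maclaurin polynomials of degree $K$ by at most $y^{K+1}$. Put $y=e^X$ and take expectations. This shows that $\partial_\vartheta^rF$ is within $e^{(K+1)\vartheta+(K+1)^2\tau^2/2}$ of
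$$f_K(x)=\sum_{k=1}^Ka_ke^{kx},\qquad a_k=(-1)^{k-1}k^{r-1}e^{-kL+k^2\tau^2/2}.$$
Consequently, for $0\le x\le2D+2$,
$$|f_K-R|\le\epsilon':=\epsilon+\exp\big(-2(D+1)L+(4+2\tau^2)(D+1)^2\big).\tag{13}$$
Applying $P$ to $f_K$ gives
$$Pf_K=\sum_{k=1}^Ka_kQ_k(x)e^{kx},\qquad Q_k(x)=\sum_{i+j\le D}c_{ij}k^jx^i.$$

*Step 2: find a polynomial $Q_k$ that is not small.* Write $\|Q\|$ for the largest modulus of a coefficient of $Q$. Choose $i$ with $\max_j|c_{ij}|=1$, and interpolate the polynomial $k\mapsto\sum_jc_{ij}k^j$ at $1,\dots,D+1$. Each Lagrange basis polynomial has coefficients of modulus at most $(D+2)!$. Hence some $k\le D+1$ satisfies
$$\frac1{(D+3)!}\le\|Q_k\|\le(D+1)^{D+1}.$$
Fix this $k$.

For $0\le t\le1/(2D+2)$, interpolate $Q_k$ at the points $\xi_i=\frac14+t+\frac i{2D+2}$, where $0\le i\le D$. This gives $\|Q_k\|\le(4D+4)^D\sum_i|Q_k(\xi_i)|$. Integrating over $t$ yields $\int_{1/4}^{3/4}|Q_k|\ge e^{-O(D^2)}$. Since $x(1-x)\ge3/16$ on $[1/4,3/4]$, the Cauchy–Schwarz inequality gives
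$$\int_0^1\big(x(1-x)\big)^{D+1}|Q_k(x)|^2\,dx\ge e^{-O(D^2)}.\tag{14}$$

*Step 3: isolate the $k$-th exponential.* Let $S$ be the shift operator $(Sg)(x)=g(x+1/K)$, and let $z_j=e^{j/K}$. The operator $(S-z_j)^{D+1}$ annihilates $Q_j(x)e^{jx}$. Define the polynomials
$$\Lambda(z)=\prod_{\substack{1\le j\le K\\j\ne k}}\frac{z-z_j}{z_k-z_j},\qquad\Pi=\sum_{i=D+1}^{2D+1}\binom{2D+1}i\Lambda^i(1-\Lambda)^{2D+1-i}.$$
The polynomial $\Pi$ is divisible by $\Lambda^{D+1}$, and hence by $(z-z_j)^{D+1}$ for each $j\ne k$. By the binomial theorem, $1-\Pi$ is divisible by $(1-\Lambda)^{D+1}$, and hence by $(z-z_k)^{D+1}$. Writing $\Pi(z)=\sum_\nu\gamma_\nu z^\nu$ and applying $\Pi(S)$ to $Pf_K$, we obtain
$$a_kQ_k(x)e^{kx}=\sum_\nu\gamma_\nu\,(Pf_K)(x+\nu/K).\tag{15}$$
Every shift $\nu/K$ lies in $[0,2D+1]$, because $\deg\Pi\le(K-1)(2D+1)$.

Let $\|\cdot\|_1$ denote the sum of the moduli of the coefficients, which is submultiplicative. Since $1+z_j\le4$ and $|z_k-z_j|\ge|k-j|/K$,
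$$\|\Lambda\|_1\le\frac{(4K)^{K-1}}{(k-1)!\,(K-k)!}\le\frac{(8K)^{K-1}}{(K-1)!}\le(8e)^K.$$
It follows that
$$\sum_\nu|\gamma_\nu|\le\big(1+2\|\Lambda\|_1\big)^{2D+1}\le e^{O(D^2)}.\tag{16}$$

*Step 4: integrate against a test function.* Let
$$\psi(x)=\big(x(1-x)\big)^{D+1}\,\overline{Q_k(x)}\,e^{-kx}\quad\text{on }[0,1],$$
and let $\psi=0$ elsewhere. This function is of class $C^D$.

For $y\in[0,2D+1]$, the translate $\psi_y(x)=\psi(x-y)$ is supported in $[0,2D+2]\subset\{x<L\}$. The equation $PR=0$ may be tested against it, by mollification. Therefore
$$\int\psi_y\,Pf_K\,dx=\int(f_K-R)\sum_{i+j\le D}c_{ij}\,(-\partial_x)^j\big(x^i\psi_y\big)\,dx.$$
On $[y,y+1]$, the function $x^i\psi_y$ agrees with an entire function. By the upper bound on $\|Q_k\|$, that function has modulus at most $e^{O(D^2)}$ within distance one of the interval. Cauchy's estimates bound its first $D$ derivatives on the interval by $D!\,e^{O(D^2)}$. Together with (13), this gives
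$$\Big|\int\psi_y\,Pf_K\,dx\Big|\le e^{O(D^2)}\epsilon'.\tag{17}$$

Multiply (15) by $\psi$ and integrate. By (14), (16) and (17), we get $|a_k|\le e^{O(D^2)}\epsilon'$. On the other hand, $k\le D+1$ implies $|a_k|\ge e^{-(D+1)L}/(D+1)$. Hence, for an absolute constant $C_1>0$,
$$\epsilon'\ge\exp\big(-C_1(D+1)^2-(D+1)L\big).\tag{18}$$

*Step 5: choose $L$.* Take $L=(C_1+5+2\tau^2)(D+1)$. The second summand of $\epsilon'$ in (13) then equals
$$\exp\big(-(C_1+1)(D+1)^2-(D+1)L\big),$$
which is less than half of the right side of (18). Thus
$$\epsilon\ge\tfrac12\exp\big(-(2C_1+5+2\tau^2)(D+1)^2\big).$$
Since $D+1\le3dN$, the theorem follows. ∎

### A.4 Proof of Corollary 2.4

The lower bounds follow from Theorem 2.3 by letting $\tau\to0$.

For the upper bounds, note that $h_j$ and $b_j$ are affine in $\vartheta$. Hence $W_j$ and its complex conjugate have the form (7), and (6) is a sum of $4l-1+2m$ such terms. Taking antiderivatives term by term, and absorbing the constant of integration into one of them, shows that (4) is a sum of $4l-1+2m$ terms of degree at most 3.

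Choose $l=\lfloor(N+1)/8\rfloor$ and $m=2l$. The number of terms is then $8l-1\le N$, and
$$A\ge4\pi l^2\ge\frac\pi{16}(N-6)^2.$$
Theorem 2.1 gives the claim for $F$. Since $v\ge1$, it also gives the claim for $\partial_\vartheta F$. ∎

### A.5 Proof of Proposition 2.5

Let $\epsilon$ be the supremum, and let $M(x)=\sum_jw_j\Phi(x/\sqrt{u_j})$. Letting $\tau\to0$ gives $|s-M|\le\epsilon$.

Put $y(u)=u/(1+u)$ and $\chi_i(x)=x\,(x^2/2)^ie^{-x^2/2}/i!$. Then
$$\int_0^\infty\chi_i(x)\phi_u(x)\,dx=\frac{y(u)^{i+1}}{\sqrt{2\pi u}}.$$
Write $Q(y)=\prod_{j=1}^N(y-y(u_j))^2=\sum_{i=0}^{2N}q_iy^i$, so that $\sum_i|q_i|\le4^N$. Let $\psi=\sum_iq_i\chi_i$. Then $\int_0^\infty\psi M'=0$, whereas
$$\int_0^\infty\psi\,s'\,dx=\int_0^\infty\frac{y(u)\,Q(y(u))}{\sqrt{2\pi u}}\,G'(u)\,du\ge c\int_{1/3}^{2/3}Q(y)\,dy\ge\frac c3\,(6e)^{-2N}$$
for an absolute constant $c>0$. The first inequality holds because $G'$ is continuous and positive, by Gauss's product formula $G(u)=\prod_{k\ge1}\tanh(ku/4)$. The second is Jensen's inequality, since for every real $a$ the average of $\log|y-a|$ over $[1/3,2/3]$ is at least $-\log(6e)$.

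Each $\chi_i$ vanishes at $0$ and $\infty$ and is unimodal, with maximum at most $\sqrt{2i+1}$. Integration by parts therefore gives
$$\Big|\int_0^\infty\psi\,(s-M)'\,dx\Big|\le\epsilon\int_0^\infty|\psi'|\,dx\le2\sqrt{4N+1}\;4^N\epsilon.$$
Comparing the last two displays proves the claim. ∎

### A.6 Proof of Corollary 2.6

The choice of $l$ and $m$ gives $n\varepsilon_{l,m}\le ne^{-8\pi l^2}\le\alpha$. Summing (5) over the observations proves the first statement.

For uniqueness we use the concavity argument of Challis & Barber (2013). Write $\Sigma=BB^\top$, where $B$ is lower triangular with positive diagonal, and is diagonal in the mean-field case. By Lemma 2.2,
$$\eta_{l,m}(\vartheta_i,\tau_i)=\mathbb E\,g\big(x_i^\top(\mu+BZ)\big),\qquad Z\sim N_p(0,I).$$
The data term of $\mathcal F$ is therefore concave in $(\mu,B)$. It is also nonpositive, because it lies below the expected log-likelihood. The divergence from the prior is strictly convex in $(\mu,B)$, and it tends to infinity at the boundary of the domain and at infinity. Hence $\mathcal F$ has a unique maximizer $\hat q$.

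For every $q$ in the family,
$$\mathrm{ELBO}(\hat q)\ge\mathcal F(\hat q)\ge\mathcal F(q)\ge\mathrm{ELBO}(q)-\alpha.$$
Subtracting both ends from the log evidence gives the inequality for the divergences. ∎
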